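# On the Curvature Terms Generated by Finite Contact Sets in the Optimal Control of the Obstacle Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Tikhonov regularized optimal control problems for the obstacle problem in dimensions two and three, without control constraints and with an obstacle that is negative on the boundary. If a strongly stationary state touches the obstacle in finitely many points, then the obstacle is invisible to first order. We determine which second-order terms it can generate. Every proper epi-limit of the second-order difference quotients of the reduced objective is the usual quadratic form plus a sum of functions of one variable, one for each contact point. The curvature term of a proper second subderivative need not be such a sum, but it defines a totally balanced game among the contact points. Both descriptions are exact. For every obstacle that is smooth and has negative Laplacian near prescribed points, all terms so described are realized by tracking-type problems with desired states in $C_c^\infty$, and one desired state realizes all of the epi-limits at once. In particular, even for smooth data, curvature terms can be non-local, and a unique global solution with local quadratic growth can be a limit of other local solutions.

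**Keywords:** obstacle problem, optimal control, second subderivative, curvature term, epi-convergence, capacity

**MSC:** 35J86, 49J40, 49J52, 49K21

## 1 Introduction

We study the second-order behavior of the problem

$$
\begin{aligned}
\text{Minimize}\quad & j(y)+\frac\alpha2\|u\|_{L^2}^2\\
\text{w.r.t.}\quad &(y,u)\in H_0^1(\Omega)\times L^2(\Omega)\\
\text{s.t.}\quad & y\in K,\quad \langle-\Delta y,v-y\rangle\ge\langle u,v-y\rangle\quad\forall v\in K,
\end{aligned}\tag{P}
$$

where $K:=\{v\in H_0^1(\Omega)\mid v\ge\psi\}$, $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, and $\psi<0$ on $\partial\Omega$. The full assumptions are listed in Section 2. We write $S:u\mapsto y$ for the solution map of the variational inequality and $\mathcal J(u):=j(S(u))+\frac\alpha2\|u\|_{L^2}^2$ for the reduced objective.

Since $S$ is non-smooth, the sufficient optimality conditions of [Kunisch, Wachsmuth 2012; Ahmad Ali et al. 2020; Christof, Wachsmuth 2021] supplement the strong stationarity system of [Mignot 1976] by sign or growth conditions on the multipliers. An example in [Christof, Wachsmuth 2021, Section 7.3] shows that these cannot be omitted even if the contact set is a single point, which has capacity zero and plays no role at first order. The authors attribute this to a singular curvature term and leave the analysis of such terms open.

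Curvature terms in second-order conditions go back to [Kawasaki 1988]. For bang-bang and related control problems, they have been computed under structural assumptions, and they are integrals of quadratic expressions over an exceptional set [Christof, Wachsmuth 2018; Wachsmuth, Wachsmuth 2022]. For the obstacle problem, second-order expansions are available near regular free boundaries [Serfaty, Serra 2018]. One may therefore expect that each isolated contact point contributes a one-sided quadratic term whose coefficient remains to be found.

Instead of computing the term for given data, we ask the inverse question: *which curvature terms can a finite contact set generate at all?* Let $\bar u$ be strongly stationary, with state $\bar y$ and contact set $\{x_1,\dots,x_N\}$. With $T:=(-\Delta)^{-1}$, set

$$
\begin{gathered}
Q_t(h):=\frac{\mathcal J(\bar u+th)-\mathcal J(\bar u)}{t^2},\\
q(h):=\frac12j''(\bar y)(Th,Th)+\frac\alpha2\|h\|_{L^2}^2,\qquad s_i(h):=-(Th)(x_i).
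\end{gathered}\tag{1.1}
$$

Thus, $q$ is the quadratic form of the problem without obstacle, and $s_i(h)$ measures how far the linearized state penetrates the obstacle at $x_i$. The answer has three parts.

1. Every epi-limit of $Q_{t_n}$, $t_n\searrow0$, that omits the value $-\infty$ equals $q(h)+\sum_iF_i(s_i(h))$, where the $F_i$ are lower semicontinuous and vanish on $(-\infty,0)$ (Theorem 3.2).

2. If the second subderivative omits the value $-\infty$, then it equals $2q(h)+2V(s(h)_+)$, where $V$ is lower semicontinuous, homogeneous of degree two, and totally balanced in the sense of cooperative game theory (Corollary 3.3).

3. There are no further restrictions. Fix $\Omega$, $\alpha$, the points $x_i$, and any obstacle that is smooth near them with $\Delta\psi(x_i)<0$. Then all of these $F_i$ and $V$ occur for $j(y)=\frac12\|y-y_D\|_{L^2}^2$ with $y_D\in C_c^\infty(\Omega)$ (Theorems 5.1 and 5.2).

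The sign of $\Delta\psi$ matters. If $\psi$ is subharmonic near $x_i$, then there is only one possible $F_i$ (Proposition 3.4).

Our construction uses several known ideas. The flexibility of singular contact sets for $C^\infty$-data was observed by [Schaeffer 1977], and the link between degenerate singular points and the thin obstacle problem is central to [Figalli, Serra 2019]. Solving indentation problems by Abel transforms is classical in contact mechanics [Sneddon 1965]. Functions with universal difference quotients go back to [Marcinkiewicz 1935], and the description of totally balanced games as minima of additive games is due to [Kalai, Zemel 1982].

The paper is organized as follows.

Section 2 fixes the setting and isolates the term of $Q_t$ that is caused by the obstacle.

Section 3 proves the first two assertions and identifies some cases in which the curvature term is uniquely determined.

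Section 4 contains the main construction, Theorem 4.1. It allows us to prescribe the expansion of $\mathcal J$ at $\bar u$ on all small scales.

Section 5 deduces the third assertion, and Section 6 presents three counterexamples.

## 2 Setting and Preliminaries

We denote by $G$ the Dirichlet Green's function of $-\Delta$ on $\Omega$ and by $\Gamma$ the fundamental solution, i.e., $\Gamma(x)=-\frac1{2\pi}\log|x|$ or $\Gamma(x)=\frac1{4\pi|x|}$. We use the norm $\|\nu\|_{H^{-1}}^2:=\langle\nu,T\nu\rangle$. The capacity $\operatorname{cap}(A)$ of a compact set $A\subset\Omega$ is the infimum of $\|\nabla\varphi\|_{L^2}^2$ over all $\varphi\in C_c^\infty(\Omega)$ with $\varphi\ge1$ on $A$. For $\sigma\in\mathbb R^N$ and $I\subset\{1,\dots,N\}$, the vector $\sigma_+$ is the componentwise positive part, and $\sigma_I$ arises from $\sigma$ by setting the entries outside $I$ to zero. The letters $c,C$ denote generic positive constants.

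**Assumption 2.1 (Standing Assumptions).**

- $d\in\{2,3\}$, and $\Omega\subset\mathbb R^d$ is a bounded domain that is convex or of class $C^{1,1}$,
- $j:H_0^1(\Omega)\to\mathbb R$ is of class $C^2$, and $\alpha>0$,
- $\psi\in H^2(\Omega)$, and $\psi<0$ on $\partial\Omega$.

Then $T$ is an isomorphism from $L^2(\Omega)$ onto $Y:=H_0^1(\Omega)\cap H^2(\Omega)$, and $H^2(\Omega)$ embeds into $C^{0,1/2}(\overline\Omega)$.

We use the following standard facts, see [Christof, Wachsmuth 2021, Theorem 2.2]. The map $S$ is Lipschitz continuous from $H^{-1}(\Omega)$ to $H_0^1(\Omega)$. For $u\in L^2(\Omega)$, we have $S(u)\in Y$, and the multiplier $\lambda:=-\Delta S(u)-u$ satisfies

$$0\le\lambda=\mathbb 1_{\{S(u)=\psi\}}(-\Delta\psi-u).\tag{2.1}$$

Suppose that $\bar y=S(\bar u)$ has the finite contact set $\Lambda=\{x_1,\dots,x_N\}$. Then its multiplier vanishes. Moreover, the tangent cone to $K$ at $\bar y$ is $H_0^1(\Omega)$, since it contains the dense subspace $C_c^\infty(\Omega\setminus\Lambda)$. Strong stationarity of $\bar u$ therefore reduces to the existence of $\bar p\in H_0^1(\Omega)$ with

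$$-\Delta\bar y=\bar u,\qquad-\Delta\bar p=j'(\bar y),\qquad\alpha\bar u+\bar p=0.\tag{2.2}$$

Throughout Sections 2 and 3, $\bar u$ is such a strongly stationary point. We set $\bar w:=\bar y-\psi$. This function is continuous, and it is positive on $\overline\Omega\setminus\Lambda$.

Recall that functions $f_n$ on a metric space *epi-converge* to $f$ if $\liminf f_n(h_n)\ge f(h)$ whenever $h_n\to h$, and if every $h$ has a *recovery sequence* $h_n\to h$ with $f_n(h_n)\to f(h)$.

**Definition 2.2 (Blow-Ups and Second Subderivative).** A *blow-up* at $\bar u$ is an epi-limit $Q:L^2(\Omega)\to[-\infty,\infty]$, in the norm topology, of a sequence $Q_{t_n}$ with $t_n\searrow0$. Further, we set

$$Q_*(h):=\liminf_{t\searrow0,\ h'\to h}Q_t(h').$$

We call $Q$ or $Q_*$ *proper* if it does not take the value $-\infty$.

The function $2Q_*$ is the second subderivative of $\mathcal J$ at $\bar u$ for the zero gradient, and $\mathcal J$ is twice epi-differentiable there if all blow-ups coincide, cf. [Rockafellar, Wets 1998, Chapter 13]. At a local solution, $Q_*$ and all blow-ups are non-negative and hence proper.

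Blow-ups and $Q_*$ are lower semicontinuous. On a separable metric space, every sequence of functions has an epi-convergent subsequence [Dal Maso 1993, Theorem 8.5]. Applying this to a sequence that realizes $Q_*(h)$ gives

$$Q_*(h)=\min\{Q(h)\mid Q\text{ is a blow-up at }\bar u\}.\tag{2.3}$$

For $z=Th\in Y$, let $\lambda[z]$ be the multiplier of the control $\bar u+h$. It is the unique $\lambda\in L^2(\Omega)$ with

$$\lambda\ge0,\qquad w:=\bar w+z+T\lambda\ge0,\qquad\lambda w=0.\tag{2.4}$$

**Lemma 2.3 (Reduction to the Contact Force).** *Let $z=Th$ be small in $Y$, and set $\Lambda_z:=\{\bar w\le\|z\|_{L^\infty}\}$. Then $\lambda[z]$ vanishes a.e. outside $\{\bar w+z\le0\}\subset\Lambda_z$, and*

$$\|\lambda[z]\|_{L^1}\le\operatorname{cap}(\Lambda_z)\|z\|_{L^\infty},\qquad\|\lambda[z]\|_{H^{-1}}\le\operatorname{cap}(\Lambda_z)^{1/2}\|z\|_{L^\infty}.\tag{2.5}$$

*Both norms are $o(\|h\|_{L^2})$ as $\|h\|_{L^2}\to0$, and*

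$$\mathcal J(\bar u+h)-\mathcal J(\bar u)=q(h)+(\bar p,\lambda[Th])_{L^2}+o(\|h\|_{L^2}^2).\tag{2.6}$$

*Proof.* Write $\lambda=\lambda[z]$. The first claim follows from (2.4) and $T\lambda\ge0$. The estimates (2.5) follow by combining

$$\|\lambda\|_{L^1}\le\operatorname{cap}(\Lambda_z)^{1/2}\|\lambda\|_{H^{-1}},\qquad\|\lambda\|_{H^{-1}}^2=-(\lambda,\bar w+z)_{L^2}\le\|z\|_{L^\infty}\|\lambda\|_{L^1}.$$

The compact sets $\Lambda_z$ shrink to $\Lambda$, so their capacities tend to zero. Finally, $S(\bar u+h)-\bar y=z+T\lambda$, and (2.2) gives

$$\langle j'(\bar y),z+T\lambda\rangle+\alpha(\bar u,h)_{L^2}=(\bar p,\lambda)_{L^2},$$

as in [Christof, Wachsmuth 2021, Lemma 3.1]. Since $\|T\lambda\|_{H^1}=o(\|h\|_{L^2})$, a Taylor expansion of $j$ yields (2.6). ∎

## 3 Necessary Form of the Curvature Terms

Fix open balls $B_i$ centered at $x_i$ such that the concentric balls $3B_i$ are disjoint and contained in $\Omega$. Choose $\chi_i\in C_c^\infty(2B_i)$ with $0\le\chi_i\le1$ and $\chi_i=1$ on $B_i$. The map $s=(s_1,\dots,s_N):L^2(\Omega)\to\mathbb R^N$ then has the linear right inverse $\sigma\mapsto\sum_i\sigma_i\Delta\chi_i$.

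The term $(\bar p,\lambda)_{L^2}$ in (2.6) may be very sensitive to perturbations. We therefore need to combine contact forces at different points without changing them.

**Lemma 3.1 (Exact Gluing of Contact Forces).** *Let $t_n\searrow0$, and let $\{z_n^i\}_n$, $i=1,\dots,N$, be bounded sequences in $Y$. Then there are $z_n\in Y$ with $z_n-\sum_i\chi_iz_n^i\to0$ in $Y$ such that, for large $n$,*

$$\lambda[t_nz_n]=\sum_i\mathbb 1_{B_i}\lambda[t_nz_n^i].$$

*Proof.* Set $\lambda_n^i:=\lambda[t_nz_n^i]$, $\mu_n:=\sum_i\mathbb 1_{B_i}\lambda_n^i$, and

$$z_n:=\sum_i\chi_i\big(z_n^i+t_n^{-1}T(\lambda_n^i-\mu_n)\big).$$

By Lemma 2.3, $\lambda_n^i-\mu_n$ vanishes on $3B_i$ for large $n$ and has $L^1$-norm $o(t_n)$. By duality, $T$ is bounded from $L^1$ to $L^2$. Interior estimates for harmonic functions thus give $\|\chi_iT(\lambda_n^i-\mu_n)\|_Y=o(t_n)$.

On $B_i$, we have $\mu_n=\lambda_n^i$ and $t_nz_n+T\mu_n=t_nz_n^i+T\lambda_n^i$. Outside the balls $B_i$, we have $\mu_n=0$ and $\bar w+t_nz_n>0$ for large $n$. Hence, $\mu_n$ solves (2.4) for $z=t_nz_n$. ∎

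Let $\mathcal F$ be the set of all lower semicontinuous functions $F:\mathbb R\to(-\infty,\infty]$ that vanish on $(-\infty,0)$. Note that $F(0)\le0$ for $F\in\mathcal F$.

**Theorem 3.2 (Form of Blow-Ups).** *For every proper blow-up $Q$ at $\bar u$, there are $F_1,\dots,F_N\in\mathcal F$ with*

$$Q(h)=q(h)+\sum_{i=1}^NF_i(s_i(h))\qquad\forall h\in L^2(\Omega).\tag{3.1}$$

*Proof.* Let $Q$ be the epi-limit of $Q_{t_n}$. By (2.6), the functions

$$P_n(z):=t_n^{-2}(\bar p,\lambda[t_nz])_{L^2}$$

epi-converge on $Y$ to the lower semicontinuous function $P>-\infty$ given by $P(Th)=Q(h)-q(h)$.

*Step 1: $P(z)$ depends only on $z|_\Lambda$.* Let $v\in Y$ vanish near $\Lambda$, and let $\{z_n\}$ be bounded in $Y$. For large $n$, both $\bar w+t_nz_n$ and $\bar w+t_n(z_n+v)$ are positive on the support of $v$. By (2.4), this gives $\lambda[t_n(z_n+v)]=\lambda[t_nz_n]$. Thus, $P(z+v)=P(z)$ for all $z\in Y$.

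Such functions $v$ are dense in $Y_0:=\{v\in Y\mid v|_\Lambda=0\}$. Indeed, if $\ell\in Y^*$ annihilates them, then $\ell=\sum_i\ell(\chi_i\,\cdot)$, and $\ell(\chi_i\,\cdot)$ is an element of $H^{-2}(\mathbb R^d)$ supported in $\{x_i\}$. Up to a phase, its Fourier transform is a polynomial whose quotient by $1+|\xi|^2$ is square integrable. As $d\ge2$, this polynomial is constant. So $\ell$ is a combination of Dirac measures and annihilates $Y_0$.

Lower semicontinuity now yields $P(z+v)\le P(z)$ for all $z\in Y$ and $v\in Y_0$. Equality follows by symmetry.

*Step 2: Definition of $F_i$.* For $\sigma\in\mathbb R$, set

$$z_{i,\sigma}:=-\sigma\chi_i+\sum_{k\ne i}\chi_k,\qquad F_i(\sigma):=P(z_{i,\sigma}).$$

If $z_n\to z_{i,\sigma}$ in $Y$, then $z_n>0$ on $B_k$ for $k\ne i$ and large $n$. So $\lambda[t_nz_n]$ is concentrated on $B_i$, and it vanishes if $\sigma<0$. Hence, $F_i\in\mathcal F$.

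*Step 3: Additivity.* Fix $z\in Y$, and let $\sigma_i:=-z(x_i)$. Apply Lemma 3.1 to recovery sequences $z_n^i\to z_{i,\sigma_i}$. We obtain a sequence $z_n$ whose limit agrees with $z$ on $\Lambda$ and which satisfies $P_n(z_n)=\sum_iP_n(z_n^i)$ for large $n$. Step 1 gives $P(z)\le\sum_iF_i(\sigma_i)$.

Conversely, let $z_n\to z$ be a recovery sequence. For each $i$, apply Lemma 3.1 with $z_n$ in position $i$ and the constant sequences $\chi_k$ in the positions $k\ne i$. Since $\lambda[t_n\chi_k]=0$, this yields functions $\zeta_n^i$ with $\lambda[t_n\zeta_n^i]=\mathbb 1_{B_i}\lambda[t_nz_n]$. Their limit agrees with $z_{i,\sigma_i}$ on $\Lambda$. Therefore,

$$P(z)=\lim_{n\to\infty}\sum_iP_n(\zeta_n^i)\ge\sum_iF_i(\sigma_i).\qquad∎$$

The minimum in (2.3) does not preserve additivity. To describe what remains, let $\mathcal V_N$ be the set of all lower semicontinuous $V:[0,\infty)^N\to(-\infty,\infty]$ with the following properties:

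- $V(0)=0$, and $V(\tau\sigma)=\tau^2V(\sigma)$ for all $\tau>0$,
- for every $\sigma$ with $V(\sigma)<\infty$, there is $m\in\mathbb R^N$ with

$$\sum_{i=1}^Nm_i=V(\sigma),\qquad\sum_{i\in I}m_i\ge V(\sigma_I)\quad\forall I\subset\{1,\dots,N\}.\tag{3.2}$$

Condition (3.2) says that the cooperative game $I\mapsto V(\sigma_I)$ has a non-empty core. Since it also applies to each $\sigma_I$, the game is totally balanced.

**Corollary 3.3 (Form of the Second Subderivative).** *If $Q_*$ is proper, then there is $V\in\mathcal V_N$ with*

$$Q_*(h)=q(h)+V(s(h)_+)\qquad\forall h\in L^2(\Omega).\tag{3.3}$$

*Proof.* The function $Q_*$ is positively homogeneous of degree two, and $-\infty<Q_*(0)\le0$. Thus, $Q_*(0)=0$. Every blow-up majorizes $Q_*$, so it has the form (3.1) with $\sum_iF_i(0)\ge0$. This forces $F_i(0)=0$ for all $i$.

By (2.3), we obtain (3.3) with $V(\sigma):=\min\sum_iF_i(\sigma_i)$, where the minimum is taken over all blow-ups. Through the right inverse of $s$, the function $V$ inherits lower semicontinuity and homogeneity from $Q_*-q$. If $V(\sigma)<\infty$ and the minimum is attained at $(F_1,\dots,F_N)$, then $m_i:=F_i(\sigma_i)$ satisfies (3.2). ∎

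In the following situations, there is no freedom in $F_i$.

**Proposition 3.4 (Rigid Cases).** *Fix $i\in\{1,\dots,N\}$.*

*(i) If $\Delta\psi\ge0$ a.e. near $x_i$, then every proper blow-up has $F_i=0$ on $(-\infty,0]$ and $F_i=\infty$ on $(0,\infty)$.*

*(ii) Let $\psi$ and $\bar y$ be $C^\infty$ near $x_i$. If $\bar p(x_i)>0$, then the conclusion of (i) holds. If $\bar p(x_i)<0$, then no blow-up is proper.*

*(iii) Let $\psi$ and $\bar y$ be $C^\infty$ near $x_i$. If $\bar p(x_i)=0$ and $\nabla^2\bar w(x_i)$ is positive definite, then every proper blow-up has $F_i\equiv0$.*

*Proof.* Let $z_n=Th_n\to z_{i,\sigma}$ in $Y$, and set $\lambda_n:=\lambda[t_nz_n]$. For large $n$, this function is concentrated on the set $M_n:=B_i\cap\Lambda_{t_nz_n}$, which shrinks to $x_i$. Evaluating (2.4) at $x_i$ gives

$$t_n(\sigma-o(1))\le T\lambda_n(x_i)\le\|G(x_i,\cdot)\|_{L^2(M_n)}\|\lambda_n\|_{L^2}.$$

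Since $G(x_i,\cdot)\in L^2(\Omega)$, it follows that

$$\|\lambda_n\|_{L^2}/t_n\to\infty\qquad\text{if }\sigma>0.\tag{3.4}$$

Ad (i): By (2.1) and (2.2), we have $\bar p\ge\alpha(\lambda_n+t_nh_n)$ a.e. on $\{\lambda_n>0\}$ for large $n$. Thus,

$$P_n(z_n)\ge\frac\alpha2t_n^{-2}\|\lambda_n\|_{L^2}^2-\frac\alpha2\|h_n\|_{L^2(M_n)}^2.$$

The last term tends to zero because $h_n$ converges strongly. So $F_i\ge0$, and (3.4) gives the claim.

Ad (ii): By (2.1), $\lambda_n\le C+t_n|h_n|$. This yields $\|\lambda_n\|_{L^2}^2\le C\|\lambda_n\|_{L^1}+Ct_n^2$, and hence $\|\lambda_n\|_{L^1}/t_n^2\to\infty$ if $\sigma>0$. The claim follows since $\bar p=\alpha\Delta\bar y$ is continuous at $x_i$.

Ad (iii): Choose $\nu\in\mathbb R^d$ with $\nabla^2\bar w(x_i)\nu=\nabla\bar p(x_i)$. On $M_n$, we then have

$$|\bar p-\partial_\nu\bar w|\le C|x-x_i|^2\le C\bar w\le Ct_n.$$

The gradient of $\bar w+t_nz_n+T\lambda_n$ vanishes a.e. on $\{\lambda_n>0\}$. Together with Lemma 2.3, this gives

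$$(\bar p,\lambda_n)_{L^2}=-t_n(\chi_i\partial_\nu z_n,\lambda_n)_{L^2}-(\partial_\nu T\lambda_n,\lambda_n)_{L^2}+o(t_n^2).$$

The first term is $O(t_n\|\lambda_n\|_{H^{-1}})=o(t_n^2)$. In the second, the contribution of $\Gamma$ vanishes because $\partial_\nu\Gamma$ is odd and locally integrable. The regular part of $G$ contributes $O(\|\lambda_n\|_{L^1}^2)=o(t_n^2)$. Hence, $P_n(z_n)\to0$. ∎

The example of [Christof, Wachsmuth 2021, Section 7.3] falls under (ii), with $\bar p(0)=-1$. Proposition 3.4 shows that, for smooth data, a finite and non-zero curvature term requires $\bar p(x_i)=0$ and a degenerate Hessian of $\bar w$.

## 4 Problems with a Prescribed Expansion

We call $\Phi:\mathbb R\to\mathbb R$ *admissible* if it is locally Lipschitz, vanishes on $(-\infty,0]$, and satisfies

$$|\Phi'(\sigma)|\le C\sigma|\log\sigma|^{1/2}\qquad\text{for almost all small }\sigma>0.\tag{4.1}$$

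Only the values of $\Phi$ near zero will matter. From now on, we assume the following in addition to Assumption 2.1:

> **(A)** The points $x_1,\dots,x_N\in\Omega$ are distinct, $\psi$ is $C^\infty$ near each of them, and $\Delta\psi(x_i)<0$ for all $i$. The objective is $j(y)=\frac12\|y-y_D\|_{L^2}^2$, where $y_D$ is to be chosen.

**Theorem 4.1 (Prescribed Expansion).** *Assume (A), and let $\Phi_1,\dots,\Phi_N$ be admissible. Then there is $\bar y\in K\cap C_c^\infty(\Omega)$ with contact set $\{x_1,\dots,x_N\}$ such that, for $y_D:=\bar y+\alpha\Delta^2\bar y$, the control $\bar u:=-\Delta\bar y$ is strongly stationary and*

$$\mathcal J(\bar u+h)=\mathcal J(\bar u)+q(h)+\sum_{i=1}^N\Phi_i(s_i(h))+o(\|h\|_{L^2}^2)\qquad\text{as }\|h\|_{L^2}\to0.\tag{4.2}$$

*The Taylor series of $\bar y$ at the points $x_i$ do not depend on $\Phi_1,\dots,\Phi_N$.*

The idea is to let $\bar w$ grow quadratically across a hyperplane through $x_i$ and vanish to infinite order along it. A small indentation then produces a contact set that is almost a disc in this hyperplane. The contact force is almost a superposition of equilibrium measures of discs, so its pairing with $\bar p$ can be prescribed by Abel inversion. The radius of the disc exceeds every positive power of the indentation, which makes the resulting data smooth.

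We first construct the ingredients at one point. We take $x_i=0$, drop the index $i$, and write $x=(x',x_d)$. All radii lie in $(0,r_0]$ for a small $r_0$.

### 4.1 Equilibrium Measures of Discs

Let $\omega_R$ be the probability measure on $\{|x'|\le R,\ x_d=0\}$ whose density is proportional to $(R^2-|x'|^2)^{-1/2}$. Its potential is given by the classical formula

$$\Gamma*\omega_R(x)=\gamma_0(R)-R^{2-d}\kappa(a(x/R)),$$

see [Saff, Totik 1997] for $d=2$ and [Sneddon 1966] for $d=3$. Here,

$$a(x):=\frac12\sqrt{(|x'|+1)^2+x_d^2}+\frac12\sqrt{(|x'|-1)^2+x_d^2},$$

and

$$
\begin{aligned}
\gamma_0(R)&:=\tfrac1{2\pi}\log\tfrac2R,&\kappa(a)&:=\tfrac1{2\pi}\operatorname{arcosh}a&&\text{if }d=2,\\
\gamma_0(R)&:=\tfrac1{8R},&\kappa(a)&:=\tfrac1{4\pi}\arccos\tfrac1a&&\text{if }d=3.
\end{aligned}
$$

The function $a$ is Lipschitz, with $a\ge1$ and $a(x',0)=\max(1,|x'|)$. The function $\kappa$ is increasing and $\frac12$-Hölder continuous on $[1,\infty)$, with $\kappa(1)=0$.

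Let $g_0$ be the value at $(0,0)$ of the smooth function $G(x,\xi)-\Gamma(x-\xi)$, and set $\gamma:=\gamma_0+g_0$. Then

$$T\omega_R(x)=\gamma(R)-R^{2-d}\kappa(a(x/R))+O(\rho)\qquad\text{for }R\le\rho,\ |x|\le2\rho.\tag{4.3}$$

Write $L(r):=|\log r|$. For small $r_0$, the function $\gamma$ is decreasing, and

$$c\le r^{d-2}\gamma(r)\le CL(r),\qquad\gamma(r)\ge cL(r),\qquad\operatorname{cap}(\{|x|\le2r\})\le C/\gamma(r).\tag{4.4}$$

### 4.2 The Model Contact Force

The indentation that corresponds to the contact radius $r$ will be

$$\delta(r):=\exp\big(-L(r)\log L(r)\big)=r^{\log L(r)}.$$

With $D:=r\frac{\mathrm d}{\mathrm dr}$, we have $D\delta=(1+\log L)\delta$. Consequently,

$$D\delta\ge\delta,\qquad2\delta(r)\le\delta(2r)\le2L(r)\delta(r).\tag{4.5}$$

Moreover, for all real $m$ and $C$, the function $r^mL(r)^C\delta(r)$ is increasing near zero and tends to zero there.

Let $\mathcal S_m$ be the space of all $b\in C^\infty((0,r_0])$ that satisfy

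$$|D^kb(r)|\le C_k\,r^mL(r)^{C_k}\delta(r)\qquad\text{for all }k\ge0.$$

We use three properties of these spaces.

- If $b\in\mathcal S_m$, then all derivatives of $b$ decay faster than any power of $r$. So $b(|x'|)$ is a $C^\infty$-function of $x'$ that vanishes to infinite order at zero.
- Applying $D$, and multiplying or dividing by $r^{d-2}\gamma$, preserves $\mathcal S_m$.
- If $\int_0^1\xi|\varphi(\xi)|\,\mathrm d\xi<\infty$, then $b\mapsto\int_0^1b(\xi\,\cdot)\varphi(\xi)\,\mathrm d\xi$ preserves $\mathcal S_m$. Indeed, the monotonicity noted above gives $|D^kb(\xi r)|\le C\xi\,r^mL(r)^{C_k}\delta(r)$.

Define the profile

$$\beta(r):=\int_0^r\kappa(r/R)\frac{\delta'(R)}{R^{d-2}\gamma(R)}\,\mathrm dR.$$

The substitution $R=\xi r$ and the third property, with $\varphi(\xi)=\kappa(1/\xi)/\xi$, show that $\beta\in\mathcal S_0$. Restricting the integral to $[r/4,r/2]$ and using (4.4) and (4.5), we get

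$$\beta(r)\ge c\,\delta(r)/L(r)^2.\tag{4.6}$$

Next, we smooth $\Phi$. With a standard mollifier $\varrho\in C_c^\infty(-1,1)$, set

$$\tilde\Phi(\sigma):=\int\Phi(\tau)\,\frac{L(\sigma)}\sigma\,\varrho\Big(L(\sigma)\Big(\frac\tau\sigma-1\Big)\Big)\,\mathrm d\tau$$

for small $\sigma>0$, and $\tilde\Phi:=0$ on $(-\infty,0]$. The averaging takes place on the scale $\sigma/L(\sigma)$. Hence, (4.1) implies

$$|\tilde\Phi(\sigma)-\Phi(\sigma)|\le C\sigma^2L(\sigma)^{-1/2},\qquad|D^k\tilde\Phi(\sigma)|\le C_k\sigma^2L(\sigma)^{k+1}.\tag{4.7}$$

Since $L(\delta(r))\le L(r)^2$, the function $A(r):=\gamma(r)\tilde\Phi'(\delta(r))$ belongs to $\mathcal S_{2-d}$. The same is then true of

$$
\theta(r):=\begin{cases}
\displaystyle\int_0^1\frac{(DA)(\xi r)}{\xi\sqrt{1-\xi^2}}\,\mathrm d\xi&\text{if }d=2,\\[3mm]
\displaystyle\frac2\pi\int_0^1\frac{(A+DA)(\xi r)}{\sqrt{1-\xi^2}}\,\mathrm d\xi&\text{if }d=3.
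\end{cases}
$$

These are Abel's inversion formulas, and they give

$$\int\theta(|x'|)\,\mathrm d\omega_R=A(R).\tag{4.8}$$

To check this, let $I_n:=\int_0^{\pi/2}\sin^n\phi\,\mathrm d\phi$. The integral $\int|x'|^n\,\mathrm d\omega_R$ equals $\frac2\pi I_nR^n$ if $d=2$ and $I_{n+1}R^n$ if $d=3$. For $A(r)=r^n$ with $n\ge1$, (4.8) thus follows from Wallis' identity $nI_{n-1}I_n=\pi/2$. By density, it holds for all $A\in C^1([0,r_0])$ with $A(0)=0$.

Finally, set $\mu_\sigma:=0$ for $\sigma\le0$ and

$$\mu_\sigma:=\int_0^{\delta^{-1}(\sigma)}\omega_R\,\frac{\delta'(R)}{\gamma(R)}\,\mathrm dR\qquad\text{for }0<\sigma\le\delta(r_0).$$

**Lemma 4.2 (Properties of the Model Force).** *Let $\rho\le r_0/4$ and $\sigma\le\delta(\rho)$. Then $\mu_\sigma$ is a non-negative measure on $\{|x'|\le\rho,\ x_d=0\}$ of mass at most $\sigma_+/\gamma(\rho)$. It belongs to $H^{-1}(\Omega)$, has a continuous potential, and satisfies*

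$$\int\theta(|x'|)\,\mathrm d\mu_\sigma=\tilde\Phi(\sigma).\tag{4.9}$$

*Further, the function $v(x):=\beta(|x'|)-\sigma+T\mu_\sigma(x)$ satisfies*

$$
\begin{aligned}
v&\ge-C\sigma_+\rho-C(|x_d|/\rho)^{1/2}\delta(\rho)&&\text{for }|x|\le2\rho,\\
v&\le C\sigma_+\rho&&\text{on }\operatorname{supp}\mu_\sigma.
\end{aligned}\tag{4.10}
$$

*Proof.* The case $\sigma\le0$ is trivial, so let $\sigma>0$. The support and the mass bound are immediate. The functions $T\omega_R/\gamma(R)$ are continuous and uniformly bounded. Thus, $T\mu_\sigma$ is continuous and bounded, and $\mu_\sigma$ has finite energy. Identity (4.9) follows from (4.8) and the definition of $A$.

By (4.3), we have

$$v(x)=\beta(|x'|)-\int_0^{\delta^{-1}(\sigma)}\kappa(a(x/R))\frac{\delta'(R)}{R^{d-2}\gamma(R)}\,\mathrm dR+O(\sigma\rho).$$

If $x_d=0$, the integrand vanishes for $R\ge|x'|$. The integral is then at most $\beta(|x'|)$, with equality for $|x'|\le\delta^{-1}(\sigma)$. Passing from $(x',0)$ to $x$ changes it by at most

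$$C|x_d|^{1/2}\int_0^\rho R^{-1/2}\delta'(R)\,\mathrm dR\le2C|x_d|^{1/2}\rho^{-1/2}\delta(\rho).$$

Here we used that $D\delta\ge\delta$ implies $R^{-1/2}\delta'\le2(R^{-1/2}\delta)'$. This proves (4.10). ∎

### 4.3 Proof of Theorem 4.1

*Step 1: The data.* Let $f:=-\Delta\psi$. In the coordinates centered at $x_i$, define

$$w_i(x):=\beta(|x'|)+\frac{x_d^2}2\Big(f(x',0)-\Delta_{x'}\big[\beta(|x'|)\big]+\frac{\theta(|x'|)}\alpha\Big)+\frac{x_d^3}6\,\partial_df(x',0).$$

This function is smooth near zero, and its Taylor series at zero does not depend on $\Phi_i$. Since $f(0)>0$, we may choose the balls $B_i$ of Section 3 so small that $\psi$ and $w_i$ are smooth on $3B_i$ and satisfy there

$$
\begin{gathered}
w_i(x',0)=\beta(|x'|),\qquad w_i\ge\beta(|x'|)+cx_d^2,\\
\alpha(\Delta w_i-f)=\theta(|x'|)+O(x_d^2).
\end{gathered}\tag{4.11}
$$

As $\psi<0$ on $\partial\Omega$, there is $y_0\in C_c^\infty(\Omega)$ with $y_0>\psi$ on $\overline\Omega$. Set

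$$\bar y:=\Big(1-\sum_i\chi_i\Big)y_0+\sum_i\chi_i(\psi+w_i).$$

Then $\bar y\in K\cap C_c^\infty(\Omega)$ has the required contact set. The system (2.2) holds with $\bar u=-\Delta\bar y$, $\bar p=\alpha\Delta\bar y$, and $y_D=\bar y+\alpha\Delta^2\bar y$. On $B_i$, we have $\bar w=w_i$ and $\bar p=\theta(|x'|)+O(x_d^2)$.

Let $t:=\|h\|_{L^2}>0$ be small, and set $z:=Th$, $\lambda:=\lambda[z]$, and $\lambda_i:=\mathbb 1_{B_i}\lambda$. By Lemma 2.3, it remains to show that

$$(\bar p,\lambda_i)_{L^2}=\Phi_i(s_i(h))+o(t^2).\tag{4.12}$$

All of the following estimates are uniform in $h$.

*Step 2: Localization.* Define $\rho=\rho(t)$ by $\delta(\rho)=tL(\rho)^3$, and abbreviate $L_\rho:=L(\rho)$. Then $\rho\to0$ as $t\to0$. For small $t$, we have

$$t\le\rho^8,\qquad|\log t|\le2L_\rho\log L_\rho.\tag{4.13}$$

By (4.6), $\beta(r)\ge ctL_\rho$ for $r\ge\rho$, whereas $\|z\|_{L^\infty}\le Ct$. In view of (4.11), the set $\Lambda_z\cap B_i$ is therefore contained in

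$$Z:=\{|x'|\le\rho,\ |x_d|\le Ct^{1/2}\}\subset\{|x|\le2\rho\}.$$

This holds at every contact point. From (2.5) and (4.4), we obtain

$$\|\lambda\|_{L^1}\le Ct/\gamma(\rho)\le Ct\min(\rho^{d-2},L_\rho^{-1}).\tag{4.14}$$

Set $\sigma:=-z(0)-T(\lambda-\lambda_i)(0)$. The function $T(\lambda-\lambda_i)$ is harmonic in $3B_i$, and its $C^1(B_i)$-norm is at most $C\|\lambda\|_{L^1}$. Since also $\|z\|_{C^{0,1/2}}\le Ct$, it follows that

$$|\sigma-s_i(h)|\le Ct/L_\rho,\qquad|z+T(\lambda-\lambda_i)+\sigma|\le Ct\rho^{1/2}\quad\text{on }Z.\tag{4.15}$$

In particular, $|\sigma|\le Ct\le\delta(\rho)$, so Lemma 4.2 applies.

*Step 3: Comparison with the model force.* Let $w$ be as in (2.4), and set $w^*:=\bar w-\sigma+T\mu_\sigma$. On $Z$, (4.13) gives

$$(|x_d|/\rho)^{1/2}\delta(\rho)\le Ct^{5/4}\rho^{-1/2}L_\rho^3\le Ct\rho^{1/2}.$$

Hence, (4.10) and (4.11) yield

$$w^*\ge-Ct\rho^{1/2}\quad\text{on }Z,\qquad w^*\le Ct\rho^{1/2}\quad\text{on }\operatorname{supp}\mu_\sigma.$$

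By (4.15), we also have $T(\lambda_i-\mu_\sigma)=w-w^*+O(t\rho^{1/2})$ on $Z$.

We integrate this identity against $\lambda_i-\mu_\sigma$. Both measures are concentrated on $Z$ and have mass at most $Ct\rho^{d-2}$. Since $\int w\lambda_i\,\mathrm dx=0$ and $\int w\,\mathrm d\mu_\sigma\ge0$, we find

$$\|\lambda_i-\mu_\sigma\|_{H^{-1}}^2\le-\int w^*\lambda_i\,\mathrm dx+\int w^*\,\mathrm d\mu_\sigma+Ct^2\rho^{d-3/2}\le Ct^2\rho^{d-3/2}.\tag{4.16}$$

*Step 4: Conclusion.* Fix $\chi\in C_c^\infty(\{|x|<4\})$ with $\chi=1$ for $|x|\le2$, and set $\varphi(x):=\chi(x/\rho)\theta(|x'|)$. From $\theta\in\mathcal S_{2-d}$ and (4.5), we get

$$|\theta(r)|+\rho|\theta'(r)|\le CL_\rho^C\rho^{2-d}\delta(4\rho)\le CL_\rho^C\rho^{2-d}t\qquad\text{for }r\le4\rho.$$

Thus, $\|\nabla\varphi\|_{L^2}\le CL_\rho^C\rho^{1-d/2}t$. Testing $\lambda_i-\mu_\sigma$ with $\varphi$ and using (4.9) and (4.16) gives

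$$\Big|\int\theta(|x'|)\lambda_i\,\mathrm dx-\tilde\Phi_i(\sigma)\Big|\le CL_\rho^C\rho^{1/4}t^2=o(t^2).$$

Three further errors remain. First, $|\bar p-\theta(|x'|)|\le Ct$ on $Z$. By (4.14), replacing $\theta$ with $\bar p$ costs $O(t^2/L_\rho)$. Second, $\tilde\Phi_i(\sigma)-\Phi_i(\sigma)=o(t^2)$ by (4.7). Third, (4.1), (4.13) and (4.15) give

$$|\Phi_i(\sigma)-\Phi_i(s_i(h))|\le Ct^2\frac{|\log t|^{1/2}}{L_\rho}\le Ct^2\Big(\frac{\log L_\rho}{L_\rho}\Big)^{1/2}=o(t^2).$$

This proves (4.12) and the theorem. ∎

## 5 Realization of All Curvature Terms

In the situation of Theorem 4.1, we have

$$Q_t=q+\Psi_t\circ s+o(1),\qquad\Psi_t(\sigma):=\sum_{i=1}^Nt^{-2}\Phi_i(t\sigma_i),\tag{5.1}$$

uniformly on bounded subsets of $L^2(\Omega)$. Since $s$ has a linear right inverse, every sequence $\sigma^n\to s(h)$ is the image of a sequence $h_n\to h$. It therefore suffices to compute epi-limits and lower limits of $\Psi_t$ on $\mathbb R^N$.

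If all $\Phi_i$ are non-negative, then (4.2) implies the local quadratic growth condition

$$\mathcal J(\bar u+h)\ge\mathcal J(\bar u)+\frac\alpha4\|h\|_{L^2}^2\qquad\text{for small }\|h\|_{L^2}.\tag{5.2}$$

**Theorem 5.1 (One Problem with All Blow-Ups).** *Assume (A).*

*(i) There are $y_D\in C_c^\infty(\Omega)$ and a strongly stationary point with contact set $\{x_1,\dots,x_N\}$ whose proper blow-ups are exactly the functions (3.1) with $F_1,\dots,F_N\in\mathcal F$.*

*(ii) There are $y_D\in C_c^\infty(\Omega)$ and a local solution with this contact set that satisfies (5.2) and whose blow-ups are exactly the functions (3.1) with non-negative $F_1,\dots,F_N\in\mathcal F$.*

*Proof.* Ad (i): Let $\{E^k\}\subset C_c^\infty(0,\infty)^N$ be dense in $C_c(0,\infty)^N$ with respect to the supremum norm. We extend all of these functions by zero.

Choose $t_k\searrow0$ inductively, with $t_k$ so small that the following holds. The support of $E^k(\cdot/t_k)$ lies in an interval $[a_k,b_k]\subset(0,1/k)$, and $|(E_i^k)'(\sigma)|\le\sigma|\log(t_k\sigma)|^{1/2}$ for all $\sigma>0$. For $k\ge2$, we also require

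$$\max(b_k,kt_k)<a_{k-1},\qquad t_k^2\|E^k\|_{L^\infty}\le t_{k-1}^2/k.$$

The summands of $\Phi_i:=\sum_kt_k^2E_i^k(\cdot/t_k)$ then have disjoint supports. Thus, $\Phi_i$ is admissible, and

$$|t_k^{-2}\Phi_i(t_k\sigma)-E_i^k(\sigma)|\le1/k\qquad\text{for }\sigma\le k.\tag{5.3}$$

We apply Theorem 4.1 to these $\Phi_i$.

Every $F\in\mathcal F$ is an epi-limit of functions $F^n\in C_c(0,\infty)$. To see this, choose continuous functions $g_n$ that increase pointwise to $F$ on $[0,\infty)$. For $n\ge2$, let $F^n:=g_n(\cdot-2/n)$ on $[2/n,n]$, let $F^n:=0$ outside $(1/n,n+1)$, and interpolate affinely in between. For $\sigma\ge0$, the points $\sigma+2/n$ form a recovery sequence. The lower bound follows from the monotonicity of $\{g_n\}$ and, at $\sigma=0$, from $F(0)\le0$.

Given $F_1,\dots,F_N\in\mathcal F$, choose $k_n\nearrow\infty$ with $\|E_i^{k_n}-F_i^n\|_{L^\infty}\le1/n$ for all $i$. By (5.3), the functions $\Psi_{t_{k_n}}$ epi-converge to $\sum_iF_i(\sigma_i)$. Hence, (3.1) is a blow-up. By Theorem 3.2, there are no other proper ones.

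Ad (ii): Repeat the argument with non-negative $E^k$ and $g_n$. Then $\Phi_i\ge0$, so (5.2) holds, and every blow-up majorizes $q$. By Theorem 3.2, it has the form (3.1) with $F_i\ge0$. ∎

**Theorem 5.2 (All Second Subderivatives Occur).** *Assume (A), and let $V\in\mathcal V_N$. Then there are $y_D\in C_c^\infty(\Omega)$ and a strongly stationary point with contact set $\{x_1,\dots,x_N\}$ such that*

$$Q_*(h)=q(h)+V(s(h)_+)\qquad\forall h\in L^2(\Omega).$$

*If $V\ge0$, then this point can be chosen to satisfy (5.2).*

*Proof.* We let $\Phi_i(\sigma)/\sigma^2$ tend to infinity except in a sequence of narrow wells. The positions of the wells are synchronized between the contact points, and their depths are given by (3.2).

*Step 1: Construction.* Choose a sequence $\{\xi^k\}\subset\{V<\infty\}$ with the following property: every $\xi\in\{V<\infty\}$ is the limit of a subsequence whose members have the same support as $\xi$ and along which $V(\xi^k)\to V(\xi)$. Here, the support is the set of indices of the non-zero entries. Such a sequence is obtained by taking, for each support, a countable dense subset of the corresponding part of the graph of $V$ and repeating each element infinitely often.

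Let $m^k$ satisfy (3.2) for $\xi^k$. Taking for $I$ the singletons and the support of $\xi^k$ shows that $m_i^k=0$ if $\xi_i^k=0$. If $\xi_i^k>0$, then

$$c_i^k:=m_i^k/(\xi_i^k)^2\ge V(e_i)\ge-C_0,\qquad C_0:=\max\big(0,-\min_lV(e_l)\big),$$

where $e_1,\dots,e_N$ are the unit vectors. For these pairs $(i,k)$, let $W_i^k$ be the closed interval with midpoint $\tau_k-\log\xi_i^k$ and length $2/k$. We choose the numbers $\tau_k\ge k$ inductively, so large that

- $W_i^k$ lies at least $k$ units to the right of $1$ and of all intervals $W_{i'}^l$ with $l<k$,
- $\tau^{1/4}\ge|c_i^k|+k$ for all $\tau\in W_i^k$.

Define the continuous function $\phi_i$ on $[1,\infty)$ as follows. Outside the intervals $W_i^k$, let $\phi_i(\tau):=\tau^{1/4}$. On both halves of $W_i^k$, let $\phi_i$ be affine, with the value $c_i^k$ at the midpoint. Then

$$\phi_i\ge-C_0,\qquad\phi_i\ge c_i^k\ \text{ on }W_i^k,\qquad|\phi_i(\tau)|+|\phi_i'(\tau)|\le C\tau^{1/2}.$$

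Hence, $\Phi_i(\sigma):=\sigma^2\phi_i(-\log\sigma)$, for small $\sigma>0$, defines an admissible function. It is non-negative if $V\ge0$. By Theorem 4.1 and (5.1), it remains to prove that

$$\liminf_{t\searrow0,\ \sigma'\to\sigma}\Psi_t(\sigma')=V(\sigma_+)\qquad\forall\sigma\in\mathbb R^N.$$

*Step 2: Upper bound.* Let $V(\sigma_+)<\infty$, and choose a subsequence $\xi^{k_n}\to\sigma_+$ as in Step 1. With $t_n:=\exp(-\tau_{k_n})$, we have

$$\Psi_{t_n}(\xi^{k_n}+\sigma-\sigma_+)=\sum_im_i^{k_n}=V(\xi^{k_n})\to V(\sigma_+).$$

*Step 3: Lower bound.* Let $t_n\searrow0$ and $\sigma^n\to\sigma$. We may assume that $\Psi_{t_n}(\sigma^n)$ is bounded above. Set $I:=\{i\mid\sigma_i>0\}$. The summands with $i\notin I$ are bounded below by $-C_0(\sigma_i^n)_+^2\to0$. This settles the case $I=\emptyset$.

For $i\in I$, the numbers $\tau_i^n:=-\log(t_n\sigma_i^n)$ tend to infinity, while $\phi_i(\tau_i^n)$ stays bounded. So each $\tau_i^n$ lies in an interval $W_i^k$ for large $n$. The mutual distances of the $\tau_i^n$, $i\in I$, are bounded. Hence, $k=k(n)\to\infty$ is eventually the same for all $i\in I$. It follows that the $c_i^{k(n)}$, $i\in I$, are bounded and that

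$$\hat\sigma^n:=r_n\,\xi_I^{k(n)}\to\sigma_+,\qquad\text{where }r_n:=\exp(-\tau_{k(n)})/t_n.$$

Using (3.2) and the homogeneity of $V$, we conclude that

$$\Psi_{t_n}(\sigma^n)\ge\sum_{i\in I}c_i^{k(n)}(\hat\sigma_i^n)^2-o(1)=r_n^2\sum_{i\in I}m_i^{k(n)}-o(1)\ge V(\hat\sigma^n)-o(1).$$

The lower semicontinuity of $V$ completes the proof. ∎

**Remark 5.3.**

- If $\mathcal J$ is twice epi-differentiable at $\bar u$ and $Q_*$ is proper, then Theorem 3.2 and homogeneity give $V(\sigma)=\sum_ic_i\sigma_i^2$ with $c_i\in(-\infty,\infty]$ and $\infty\cdot0:=0$. Under (A), all such coefficients occur. One takes $\Phi_i(\sigma)=c_i\sigma^2$, or $\Phi_i(\sigma)=\sigma^2|\log\sigma|^{1/2}$ if $c_i=\infty$, for small $\sigma>0$.
- In (5.1), $q$ is weakly lower semicontinuous and $s$ is weakly continuous. For the problems constructed here, the blow-ups are thus Mosco limits, and $Q_*$ does not change if weakly convergent sequences of directions are admitted. The results of Section 3 for general data concern the norm topology only.
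- The construction relies on functions that vanish to infinite order. We do not determine which terms occur for analytic data or for infinite contact sets of capacity zero.

## 6 Counterexamples with Smooth Data

We close with three consequences for second-order theory. Assumption (A) remains in force, and all desired states belong to $C_c^\infty(\Omega)$.

### 6.1 Non-Locality of the Curvature Term

A quadratic form $V(\sigma)=\sum_{i,k}a_{ik}\sigma_i\sigma_k$ with $a_{ik}=a_{ki}$ belongs to $\mathcal V_N$ if and only if $a_{ik}\ge0$ for all $i\ne k$. For sufficiency, take $m_i:=\sigma_i\sum_ka_{ik}\sigma_k$ in (3.2). For necessity, note that (3.2) implies $V(e_i+e_k)\ge V(e_i)+V(e_k)$.

In particular, for $N=2$, Theorem 5.2 provides a local solution that satisfies (5.2) and

$$Q_*(h)=q(h)+s_1(h)_+\,s_2(h)_+.$$

The curvature term vanishes whenever at most one contact point is pressed, and it is positive when both are. It is therefore not a sum of contributions of the two points, although the objective and the state equation are local. By Theorem 3.2, $\mathcal J$ is not twice epi-differentiable at this solution.

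### 6.2 Taylor Series at the Contact Set Do Not Decide Optimality

Let $N=1$, and fix $h_0$ with $s_1(h_0)=1$. Apply Theorem 4.1 with $\Phi_1(\sigma)=c_1\sigma_+^2$, where $c_1\in\mathbb R$. For $c_1\ge0$, the control $\bar u$ satisfies (5.2). For $c_1<-q(h_0)$, it is not a local solution, since $Q_t(h_0)\to q(h_0)+c_1<0$.

The obstacle, the contact point, and the form $q$ are the same for all $c_1$. So are the Taylor series of $\bar y$, $\bar u$, $\bar p$ and $y_D$ at the contact point. No condition formulated in terms of these quantities alone can be both necessary for local quadratic growth and sufficient for local optimality.

### 6.3 Quadratic Growth without Isolation

For an unconstrained $C^2$-problem in a Hilbert space, a solution with quadratic growth is an isolated stationary point. We show that this fails for (P), even at a unique global solution with a single contact point.

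Let $N=1$, and let $\bar y$ and $\bar u$ be given by Theorem 4.1 for $\alpha=1$ and

$$\Phi(\sigma)=\sigma^2|\log\sigma|^{1/2}\sin^2(\log\sigma)\qquad\text{for small }\sigma>0.$$

By (4.12), we have $-(\bar u,\lambda[Th])_{L^2}=\Phi(s_1(h))+o(\|h\|_{L^2}^2)$.

Now let $\alpha>0$ be arbitrary, keep $\bar y$, and set $y_D:=\bar y+\alpha\Delta^2\bar y$. Then (2.2) holds with $\bar p=-\alpha\bar u$, and

$$\mathcal J(\bar u+h)-\mathcal J(\bar u)=\alpha\Big(\frac12\|h\|_{L^2}^2+\Phi(s_1(h))+o(\|h\|_{L^2}^2)\Big)+\frac12\|S(\bar u+h)-\bar y\|_{L^2}^2.$$

The remainder does not depend on $\alpha$. Thus, (5.2) holds on a ball that is independent of $\alpha$.

*For small $\alpha$, the control $\bar u$ is the unique global solution.* Global solutions $u_\alpha$ exist, since $\mathcal J$ is coercive and weakly sequentially lower semicontinuous. Comparison with $\bar u$ gives

$$\|S(u_\alpha)-y_D\|_{L^2}^2+\alpha\|u_\alpha\|_{L^2}^2\le\alpha^2\|\Delta^2\bar y\|_{L^2}^2+\alpha\|\bar u\|_{L^2}^2.$$

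As $\alpha\searrow0$, we obtain $S(u_\alpha)\to\bar y$ in $L^2(\Omega)$ and $\limsup\|u_\alpha\|_{L^2}\le\|\bar u\|_{L^2}$. Every weak accumulation point of $u_\alpha$ has the state $\bar y$. It equals $\bar u$ because the contact set has measure zero. Hence, $u_\alpha\to\bar u$ strongly, and (5.2) forces $u_\alpha=\bar u$ for small $\alpha$.

*For every $\alpha>0$, the control $\bar u$ is a limit of other local solutions.* Fix $h_0$ with $s_1(h_0)=1$, and choose $M>0$ with $\alpha M^2/2>q(h_0)$. Set $t_k:=\exp(-k\pi)$ and

$$\mathcal C:=\{h\in L^2(\Omega)\mid\|h\|_{L^2}\le M,\ \exp(-\pi/2)\le s_1(h)\le\exp(\pi/2)\}.$$

This set is weakly compact and contains $h_0$. Let $h_k$ minimize $Q_{t_k}$ on $\mathcal C$. Since $\Phi(t_k)=0$, we have $Q_{t_k}(h_0)\to q(h_0)$.

On the boundary of $\mathcal C$, there are two cases. If $\|h\|_{L^2}=M$, then $Q_{t_k}(h)\ge\alpha M^2/2-o(1)$. If $s_1(h)=\exp(\pm\pi/2)$, then $Q_{t_k}(h)\ge c\alpha\sqrt k-o(1)$. Both bounds are uniform in $h$, so $h_k$ lies in the interior of $\mathcal C$ for large $k$. The controls $\bar u+t_kh_k$ are then local solutions of (P) that differ from $\bar u$ and converge to it.
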